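# A Randomized O(log log n)-Approximation for Minimum Cost Source Location in Undirected Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The source location problem asks for a cheapest vertex set $S$ in a capacitated network such that the maximum flow between $S$ and each vertex $v$ reaches the demand of $v$. Sakashita, Makino and Fujishige obtained the ratio $1+\ln D$ for integral data with total demand $D$. They also proved a logarithmic lower bound, which holds for undirected networks with two vertices of positive demand. We show that excluding a fixed minor, as in planar networks, permits an exponentially smaller ratio.

Let $q\le n$ be the number of vertices of positive demand. For undirected minor-free networks we give an $O(\log\log q)$-approximation algorithm. It allows arbitrary rational costs, capacities and demands, and violates no constraint. For directed minor-free networks we obtain the ratio $O(\log q)$. If all candidate sources have equal cost and a $1-\varepsilon$ fraction of each demand suffices, the directed ratio becomes $O(1/\varepsilon)$ for every $q$. The algorithms are randomized, and the bounds on cost and running time hold in expectation.

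## 1 Introduction

Servers in a communication network should be placed so that every user has enough bandwidth to them, or stays connected to them when some links fail. Both conditions are lower bounds on a maximum flow. They lead to the *source location problems* of Tamura et al. [23].

Let $\mathcal N=(G=(V,A),u)$ be a network with $n$ vertices and capacity function $u$. We are given a set $I\subseteq V$ of candidate sources, called *sites*, with costs $c$, and demands $d^-,d^+$ on $V$. The problem is

$$
\begin{array}{ll}
\text{Minimize} & c(S)\\
\text{subject to} & \lambda(S,v)\ge d^-(v)\ \text{ and }\ \lambda(v,S)\ge d^+(v)\quad(v\in V),\\
& S\subseteq I.
\end{array}\tag{1.1}
$$

Here $\lambda$ is the maximum flow value, taken to be infinite for $v\in S$. An undirected network has a single demand function $d$. Vertices of positive demand are *terminals*, and $q$ denotes their number.

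The undirected problem is polynomially solvable for $I=V$ if the costs or the demands are uniform, but it is NP-hard even on stars [3]. Sakashita, Makino and Fujishige [21] proved strong NP-hardness in general networks, together with a logarithmic bound on approximability. Their hard instances have $q=2$. They also derived the ratio $1+\ln D$ for integral data by extending Wolsey's greedy analysis [26]. Kortsarz and Nutov later gave a pseudo-polynomial algorithm for trees [16], and a ratio linear in the largest demand for undirected networks with integral data [17].

Physical networks are often planar or nearly so. It is natural to ask whether the logarithmic barrier persists for them. We know of no published ratio for (1.1) on planar networks that improves on the general ones. The closest results concern other covering problems:

- Quasi-uniform sampling [7, 25] gives constant ratios for weighted covering with set systems of low shallow-cell complexity. Browne and Chang [5] apply it to distance domination in planar graphs.
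- For hard capacities, Becker [4] gave a planar approximation scheme for unweighted domination with bounded capacities and demands. Lampis and Vasilakis [19] gave one for capacitated vertex cover.

In (1.1), service paths have unbounded length and share capacities, and every terminal has its own flow.

In this paper we break the logarithmic barrier for undirected networks that exclude a fixed minor, and obtain two further results for directed ones. Figure 1 lists the bounds. The first two also hold for the concave supply costs of [21].

| Problem | General networks | Networks excluding a fixed minor |
|---|---|---|
| Undirected, arbitrary costs | $\Omega(\log n)$-hard for $q=2$ [21] | $O(\log\log q)$, Theorem 6.4 |
| Directed, arbitrary costs | $\Omega(\log n)$-hard for $q=2$ [21] | $O(\log q)$, Theorem 6.5 |
| Directed, unit site costs, a $1-\varepsilon$ fraction of each demand | $\Omega(\log n)$-hard (set cover) | $O(1/\varepsilon)$, Theorem 6.6 |

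Figure 1: Approximability of Problem (1.1). Logarithmic factors are read as at least 1.

The proof for undirected networks has three steps. First, the $q$ separate flow conditions are replaced by $O(\log q)$ transshipment conditions, without creating denser minors. Second, a fixed point argument yields a fractional solution with an arbitrarily large constant slack in suitable residual networks. Third, in a minor-free network, random sources remove most of the fractional cost of one such condition. Repeating the sample $O(\log\log q)$ times then deals with all the conditions together.

Section 2 fixes notation, and Sections 3, 4 and 5 carry out the three steps. Section 6 presents the algorithms, and Section 7 lists the remaining questions.

## 2 Definitions and Preliminaries

All input numbers are nonnegative rationals, and we assume that $I$ itself is feasible. We write $y^+=\max\{y,0\}$ and $b(W)=\sum_{v\in W}b(v)$. The capacity entering $W$ is $u^-(W)$. For an undirected network, $u(W)$ is the capacity of the edges with exactly one end in $W$.

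For an integer $\delta\ge1$, a network is *$\delta$-sparse* if every simple minor $H$ of its underlying undirected graph has at most $\delta|V(H)|$ edges. Planar networks are 3-sparse, and $K_h$-minor-free networks are $O(h\sqrt{\log h})$-sparse [18, 24]. Adding reverse arcs or pendant vertices preserves $\delta$-sparsity. The algorithms receive $\delta$ as input.

A *flow in $u$* is a function $\varphi$ on the arcs with $0\le\varphi\le u$. Its net in-flow at $v$ is $\nabla\varphi(v)$. A *requirement* $(u,b)$ consists of a directed network containing the sites and a *pattern* $b:V\to\mathbb R_+$. A set $S\subseteq I$ *serves* $(u,b)$ if some flow in $u$ has $\nabla\varphi(v)\ge b(v)$ for all $v\notin S$. This is the feasibility condition of simultaneous source location [2]. By the max-flow min-cut theorem, it is equivalent to

$$b(W)\le u^-(W)\qquad(W\subseteq V\setminus S).\tag{2.1}$$

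We need a fractional version. For $x\in\mathbb R_+^I$, an *$x$-routing* of $(u,b)$ assigns weights $\omega_P\ge0$ to directed paths starting at sites. Paths with one vertex are allowed. Let $f_i(e)$ be the weight of the paths from $i$ that use $e$, and $a_i(v)$ the weight of those that end at $v$. We require

$$\sum_i a_i=b,\qquad a_i\le x_ib,\qquad \sum_i f_i\le u,\qquad f_i\le x_iu.\tag{2.2}$$

If such weights exist, $(u,b)$ is *$x$-routable*. By flow decomposition, this is the linear system (2.2) with $f_i,a_i\ge0$ and $\nabla f_i(v)=a_i(v)$ for $v\ne i$. It has polynomial size.

**Lemma 2.1** *The following hold.*

(i) *If $S$ serves $(u,b)$, then $(u,b)$ is $x$-routable for the incidence vector $x$ of $S$.*

(ii) *Routability is preserved by increasing $x$ or $u$, by decreasing $b$, and by multiplying $u$ and $b$ by the same positive number.*

(iii) *If $(u,b)$ is $x$-routable and $b\ne0$, then $\sum_i x_i\ge1$.*

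**Proof.** For (i), decompose a serving flow into paths. To decrease $b(v)$ in (ii), scale all paths ending at $v$ by the same factor. The rest is immediate from (2.2). □

We may assume that all costs are positive. Indeed, if the sites of cost zero are not feasible by themselves, give each of them $1/|I|$ times the least positive cost. This at most doubles the optimum, which we denote by $OPT$.

## 3 Decomposition of the Undirected Problem

This section compresses the conditions of the undirected problem into few requirements.

Number the terminals $t_1,\dots,t_q$ by nonincreasing demand. The *leader* of a set $W$ containing a terminal is its first terminal, and $d(W)$ is the demand of the leader. Put $d(W)=0$ if $W$ has no terminal. A set is *deficient* if $u(W)<d(W)$. A source set is feasible if and only if it meets every minimal deficient set.

Call $W$ *extreme* if it has a leader and every proper subset containing that leader has a larger cut capacity. Minimal deficient sets are extreme. Among the sets with leader $t_j$, let $X_j$ be an inclusion-minimal one of minimum cut capacity. It is extreme, and one minimum cut computation finds it.

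The next lemma is an uncrossing argument of Gomory–Hu type [13]. Related structures appear in [15, 22].

**Lemma 3.1** *Let $W$ be extreme with leader $t_k$. Then $W\subseteq X_k$, and $W\cap X_j=\emptyset$ whenever $j>k$ and $t_j\notin W$. Moreover, the family $\{X_j\}$ is laminar.*

**Proof.** The set $W\cup X_k$ has leader $t_k$, so submodularity gives
$$u(W\cap X_k)\le u(W)+u(X_k)-u(W\cup X_k)\le u(W).$$
Hence $W\subseteq X_k$. If $j>k$ and $t_j\notin W$, then $X_j\setminus W$ has leader $t_j$. Posimodularity gives
$$u(W\setminus X_j)\le u(W)+u(X_j)-u(X_j\setminus W)\le u(W).$$
Since $t_k\in W\setminus X_j$, we obtain $W\cap X_j=\emptyset$.

For laminarity, let $j>k$. If $t_j\notin X_k$, the two sets are disjoint by what we just proved. Otherwise $X_j\cap X_k$ has leader $t_j$, and $X_j\cup X_k$ has leader $t_k$. Submodularity then gives $u(X_j\cap X_k)\le u(X_j)$, so $X_j\subseteq X_k$. □

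Inclusion among the $X_j$ defines a rooted forest $F$ on the terminals. Demands do not decrease toward a root. For $v\in\bigcup_jX_j$, the *home* of $v$ is the terminal $t_j$ with the smallest $X_j\ni v$. Lemma 3.1 has two consequences for an extreme set $W$:

- the terminals in $W$ form a subtree of $F$, rooted at the leader;
- $W$ contains the home of each of its vertices.

**Theorem 3.2** *Given a $\delta$-sparse undirected instance with $q\ge1$, one can construct in polynomial time at most $1+\lfloor\log_2q\rfloor$ requirements on $\delta$-sparse networks, with a set $I_0$ of new sites of cost zero, such that $S\subseteq I$ is feasible if and only if $S\cup I_0$ serves all of them.*

**Proof.** The components of $F$ are the *pieces* of the first level. From each piece delete a centroid, that is, a vertex whose removal leaves components of at most half the size. These components are the pieces of the next level. There are at most $1+\lfloor\log_2q\rfloor$ levels.

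For a piece $C$, let $V_C$ be the set of vertices whose home lies in $C$. Let $m_0,m_1,\dots$ be the path in $F$ from the centroid $m_0$ to the root of $C$. Define
$$b_C(m_0)=d(m_0),\qquad b_C(m_i)=d(m_i)-d(m_{i-1})\quad(i\ge1),$$
and $b_C=0$ elsewhere. We claim that $S$ is feasible if and only if, for all pieces $C$,
$$b_C(W)\le u(W)\qquad(W\subseteq V_C\setminus S).\tag{3.1}$$

Telescoping gives $b_C(W)\le d(W)$ for every $W$, so (3.1) is necessary. Conversely, suppose that a minimal deficient set $W$ misses $S$. Take the piece $C$ of the latest level that contains all terminals of $W$. These terminals form a subtree, so they include the centroid of $C$. They therefore include the whole path from $m_0$ to the leader of $W$. Thus $b_C(W)=d(W)>u(W)$. Also $W\subseteq V_C$, so (3.1) fails.

Within one level the sets $V_C$ are disjoint. Keep only the edges inside these sets, and replace each by two opposite arcs. For each $v\in V_C$, add a new site with one arc to $v$. Its capacity is that of the edges between $v$ and $V\setminus V_C$. With the pattern $\sum_Cb_C$ and all new sites chosen, condition (2.1) is exactly (3.1) for this level. The network is $\delta$-sparse. □

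## 4 Fractional Solutions with Slack

The results of this section hold in arbitrary networks. We first show that a routing can be made to use little capacity, by moving its demands upstream and scaling up $x$.

**Lemma 4.1** *Let $(u,b)$ be $x$-routable and $0<\varepsilon<1$. There are a pattern $b'$ and a flow $h$ in $u$ such that $(\varepsilon u,b')$ is $(x/\varepsilon)$-routable and*
$$0\le b-\nabla h\le b'+\varepsilon b.\tag{4.1}$$
*They can be found in polynomial time. In particular,*
$$(1-\varepsilon)b(W)\le b'(W)+u^-(W)\qquad(W\subseteq V).\tag{4.2}$$

**Proof.** Ignore arcs of capacity zero. Given $\sigma\in[0,1]^A$, send the weight of each path along that path. At arc $e$, let the fraction $\sigma_e$ pass and stop the rest at the initial vertex of $e$. Let $\ell_e(\sigma)$ be the total weight that arrives at $e$. By Brouwer's theorem, some $\sigma$ satisfies
$$\sigma_e=\frac{\varepsilon u(e)}{\max\{\ell_e(\sigma),\varepsilon u(e)\}}\qquad(e\in A).$$
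At most $\varepsilon u(e)$ passes $e$. If any weight stops at $e$, then $\ell_e>\varepsilon u(e)$. The share of site $i$ in that stopped weight is therefore at most $x_iu(e)/\ell_e\le x_i/\varepsilon$.

Let $g(v)$ be the weight that completes a path ending at $v$. Discard it if $g(v)<\varepsilon b(v)$. Otherwise the share of $i$ in it is again at most $x_i/\varepsilon$.

Let $b'(v)$ be the stopped weight at $v$ plus the completed weight not discarded there. The corresponding initial parts of the paths form an $(x/\varepsilon)$-routing of $(\varepsilon u,b')$. The untraversed parts of the stopped paths form a flow $h$ in $u$. Since $b(v)-\nabla h(v)$ is $g(v)$ plus the stopped weight at $v$, (4.1) holds. Summing over $W$ gives (4.2). For fixed $x$, all conditions are linear in $b'$, $h$ and the routing. □

We next treat exact feasibility. For a requirement $(u,b)$, put
$$b_\varphi=b-\nabla\varphi,\qquad \Phi=\{\varphi\mid 0\le\varphi\le u,\ b_\varphi\ge0\}.$$
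The residual capacity $u_\varphi$ is $u(e)-\varphi(e)$ on $e$ and $\varphi(e)$ on a reverse copy of $e$. Since
$$u_\varphi^-(W)-b_\varphi(W)=u^-(W)-b(W),$$
the requirements $(u,b)$ and $(u_\varphi,b_\varphi)$ are served by the same sets.

Imposing routability on residual instances follows the relaxation of An, Singh and Svensson [1], and the round-or-cut framework goes back to Carr et al. [6]. Our separation step either finds a fixed point or exhibits a bad residual instance. Arguments of this kind are used in equilibrium computation [9, 20].

**Theorem 4.2** *Given a list of requirements and $0<\varepsilon<1$, let $OPT$ be the least cost of a set serving all of them. In polynomial time one can find $x$ with $\langle c,x\rangle\le OPT$ and, for each requirement, a flow $\varphi\in\Phi$ such that $(\varepsilon u_\varphi,b_\varphi)$ is $(2x/\varepsilon)$-routable.*

**Proof.** Fix $x$ and one requirement. Let $\Gamma$ consist of the pairs $(\varphi,\psi)\in\Phi^2$ for which some pattern $b'$ satisfies
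$$\big(\tfrac\varepsilon2u_\varphi,\,b'\big)\text{ is }(2x/\varepsilon)\text{-routable},\qquad b_\psi\le b'+\tfrac12b_\varphi.$$
This is a linear system of polynomial size. If it has a solution with $\psi=\varphi$, then $b_\varphi\le2b'$, and $\varphi$ is as desired by Lemma 2.1 (ii).

Otherwise, Farkas' lemma yields in polynomial time a vector $y$ such that $\langle y,\psi\rangle>\langle y,\varphi\rangle$ for all $(\varphi,\psi)\in\Gamma$. Compute a vertex $\varphi$ of $\Phi$ maximizing $\langle y,\varphi\rangle$. We claim that $(u_\varphi,b_\varphi)$ is not $x$-routable. If it were, apply Lemma 4.1 with $\varepsilon/2$, and augment $\varphi$ by the residual flow $h$ to obtain $\psi$. By (4.1), $\psi\in\Phi$ and $(\varphi,\psi)\in\Gamma$. This contradicts the choice of $\varphi$.

Let $\mathcal Q$ be the polytope of those $x\in[0,1]^I$ for which $(u_\varphi,b_\varphi)$ is $x$-routable for every requirement and every vertex $\varphi$ of its set $\Phi$. It contains the incidence vectors of all feasible sets. In the second case above, Farkas' lemma applied to (2.2) separates $x$ from $\mathcal Q$. Since $x$ occurs only on right-hand sides, the inequality can be chosen with encoding length polynomial in the input, independently of $x$.

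Run the ellipsoid method on $\mathcal Q\cap\{x\mid\langle c,x\rangle\le B\}$. Stop when a point of $[0,1]^I$ within the budget falls into the first case for every requirement. This must happen if $B\ge OPT$. Scale the costs to integers and use binary search on $B$. □

It now suffices to round routings with a constant factor increase of the capacities.

## 5 Random Sources in Minor-Free Networks

### 5.1 A Bound on Meeting Paths

The following lemma is the only place where sparsity is used. Its last counting step is the sampling argument of Clarkson and Shor [8].

Let $T$ be a set of vertices without entering arcs in a $\delta$-sparse digraph, with weights $w\ge0$. Let $p>0$ be such that $R=1/(20p^2)$ is a positive integer. A *trial* is a random triple $(X,(W_\tau)_{\tau>0},\mathcal P)$ with the following properties.

- $X$ contains each vertex of $T$ independently with probability $p$.
- The vertex sets $W_\tau$ decrease as $\tau$ increases, and $W_\tau\cap T\subseteq X$.
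- $\mathcal P$ is a finite set of directed paths starting in $T$. Each carries a *level* $\tau$ and lies inside $W_\tau$.

A path *enters* a set if one of its arcs does. A fixed path of level $\tau$ is *safe* if it enters $W_\tau$ with probability at most $p^2$. Thus safety depends on the distribution of the sets $W_\tau$, and not on the outcome of a trial. Initial parts of safe paths are safe at the same level.

A vertex $s\in T$ is *paired* if a path of $\mathcal P$ from $s$ shares a vertex with a path of $\mathcal P$ from some $s'\ne s$ with $w(s')\ge w(s)$.

**Lemma 5.1** *If $\mathcal P$ always consists of safe paths, the expected weight of the paired vertices is at most $960\,\delta^2p^2\,w(T)$.*

**Proof.** It suffices to treat $w\equiv1$. For general $w$, apply that case to the paths starting in $\{s\in T\mid w(s)\ge\xi\}$ and integrate over $\xi>0$.

*Heads and tails.* The *tail* of a safe path of level $\tau$ begins at the first vertex $v$ after its start with $\Pr[v\in W_\tau]\le3p^2$. It is empty if there is no such vertex. The preceding vertices form the *head*. We claim:

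$(*)$ If safe paths of levels $\tau\ge\tau'$ have different starts and share a vertex $v$, then $v$ lies in the tail of the path of level $\tau$.

Indeed, $v\notin T$. If $v\in W_\tau\subseteq W_{\tau'}$, then either one of the two paths enters the set of its level, or both starts lie in $X$. This has probability at most $3p^2$, proving $(*)$. In particular, heads with different starts are disjoint.

*Good curves.* For each paired $s$, choose by a fixed rule two paths witnessing this, and cut them off at a common vertex. The *curve* of $s$ is the walk from $s$ forward along the first path and backward along the second. Take $R$ independent trials, distinguished by superscripts. From now on, only the paths of their curves are considered.

A path of level $\tau$ is *live* if it enters none of $W^1_\tau,\dots,W^R_\tau$. A curve of trial $k$ is *clean* if both its paths are live, and each tail avoids the sets of its level in all trials other than $k$. A live path avoids such a set on its whole tail if it does so at the first vertex of the tail. Hence, given trial $k$, a curve fails to be clean with probability at most $2R(p^2+3p^2)=8Rp^2$.

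Let $\gamma$ be the curve of $s$ in trial $k$. A *candidate* for $\gamma$ is a path, from any trial, that does not start at $s$ and does not enter the set of its level in trial $k$. Let $P(\gamma)$ be the candidate whose head meets $\gamma$ earliest. Break ties by trial number and then by a fixed rule within the trial. Some candidate meets $\gamma$ with its head, namely the second path of $\gamma$.

For $l\ne k$, define $P_l(\gamma)$ in the same way with trial $l$ omitted. Call $\gamma$ *stable* if, for every $l\ne k$,

- $P_l(\gamma)$ does not enter the set of its level in trial $l$, and
- $s$ and the start of $P_l(\gamma)$ are not both in $X^l$.

Since $P_l(\gamma)$ is determined without trial $l$, stability fails with probability at most $2Rp^2$, given trial $k$. A curve is *good* if it is clean and stable. This has conditional probability at least $1-10Rp^2=1/2$.

*Distinct pairs.* Let $\gamma$ be good, and let $P(\gamma)$ have start $s'$, level $\tau'$ and trial number $k'$. For $l\notin\{k,k'\}$ we have $P(\gamma)=P_l(\gamma)$. Thus $P(\gamma)$ is live, and $\{s,s'\}\subseteq X^l$ holds for at most two trials $l$.

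We show that $k$ is one of them. Clearly $s\in X^k$. Let $v$ be the vertex where the head of $P(\gamma)$ first meets $\gamma$. It lies on a path of $\gamma$, of level $\tau$ say. If that path starts at $s'$, then $s'\in X^k$. Otherwise $(*)$ gives $\tau'<\tau$, so $v\in W^k_\tau\subseteq W^k_{\tau'}$. As $P(\gamma)$ does not enter this set, again $s'\in X^k$. Consequently, an unordered pair $\{s,s'\}$ arises from at most four good curves.

*The minor.* For $s\in T$, the *zone* of $s$ consists of $s$ and the heads of all live paths from $s$. Zones are connected and disjoint. Every live path not starting at $s$ is a candidate for $\gamma$. So the first zone other than that of $s$ met by a good curve $\gamma$ is the zone of $s'$.

Consider the part of $\gamma$ strictly between this first meeting and its last preceding visit to the zone of $s$. Call it the *link* of $\gamma$. It may be empty. A link avoids all zones, so it consists of tail vertices.

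Links of different trials are disjoint. To see this, suppose that tails of levels $\tau\ge\tau'$, from good curves of trials $k\ne l$, share a vertex. That vertex lies in $W^k_\tau\subseteq W^k_{\tau'}$, so the second curve is not clean.

Merge intersecting links into maximal sets, called *hubs*. Hubs are connected, are disjoint from each other and from the zones, and each belongs to one trial. A hub is *large* if it is adjacent to at least $2\delta$ zones.

Suppose that the bipartite minor on zones and large hubs has $N$ edges. Then $N\le\delta(|T|+N/(2\delta))$, so $N\le2\delta|T|$. A good curve whose link lies in a large hub determines the edge between that hub and its starting zone. Different curves determine different edges.

For every other good curve, the zones of $s$ and $s'$ are adjacent, or are both adjacent to a hub that is not large. Let $N'$ be the number of these pairs, and fix a hub for each pair that needs one. Keep each zone independently with probability $1/(2\delta)$. A pair *survives* if both its zones are kept and no other zone adjacent to its hub is kept. This has probability at least $1/(4\mathrm e\delta^2)$. The surviving pairs are edges of a minor on the kept zones. Taking expectations gives $N'/(4\mathrm e\delta^2)\le|T|/2$.

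There are thus at most $N+4N'\le(2\delta+8\mathrm e\delta^2)|T|\le24\delta^2|T|$ good curves. Their expected number is at least $R/2$ times the expected number of paired vertices in one trial. The bound follows. □

### 5.2 The Effect of One Sample

Fix the following constants, which we have not tried to optimize:
$$\eta=2^{-9},\qquad L=2^{10},\qquad p=10^{-10}\delta^{-2},\qquad \rho=2/p,\qquad K=2^{22}/p^2.$$
A *sample from $x$* contains each site $i$ independently with probability $\min\{1,\rho x_i\}$.

Let finitely many patterns $b^t$ in one $\delta$-sparse network be given, each with an $x$-routing. Write $a_i^t$ for the vectors in (2.2). Define
$$Z(S)=\Big\{z\in[0,1]^I\ \Big|\ S\text{ serves }\Big(Ku,\ \big(b^t-2\textstyle\sum_i z_ia_i^t\big)^+\Big)\text{ for every }t\Big\}.$$
Informally, $z_i$ is the part of the fractional source $i$ that is still needed after $S$ is opened. The set $Z(S)$ is a polytope with a linear description of polynomial size in extra variables. It contains the all-one vector and grows with $S$.

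The proof of the next lemma uses double sampling, as for $\varepsilon$-nets [14]. Case (b) also uses threshold sampling with inverse probability weights [11].

**Lemma 5.2** *Suppose that either* (a) *there is one pattern and $w\in\mathbb R_+^I$ is arbitrary, or* (b) *there are any number of patterns and $w\equiv1$. For a sample $S$ from $x$,*
$$\mathbb E\Big[\min_{z\in Z(S)}\sum_iw_ix_iz_i\Big]\le\eta\,\langle w,x\rangle.$$

**Proof.** Ignore sites with $x_i=0$, and denote the minimum by $\Lambda(S)$. For a function $\pi$ on $V$ and an arc $e=(v,v')$, put $\Delta_e\pi=(\pi(v')-\pi(v))^+$.

*The dual.* Write the constraints of $Z(S)$ as $y^t\ge0$, $\ y^t\ge b^t-2\sum_iz_ia_i^t$, and $\nabla\varphi^t\ge y^t$ outside $S$, where $\varphi^t$ is a flow in $Ku$. Linear programming duality gives functions $0\le\mu^t\le\pi^t$, vanishing on $S$, such that
$$\Lambda(S)=B-KY-\sum_i(2A_i-w_ix_i)^+,$$
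where
$$B=\sum_t\langle b^t,\mu^t\rangle,\qquad A_i=\sum_t\langle a_i^t,\mu^t\rangle,\qquad Y=\sum_t\sum_eu(e)\,\Delta_e\pi^t.$$
Fix one such solution for each $S$. Choose $\alpha_i\in[0,1]$ with $2\alpha_iA_i=\min\{2A_i,w_ix_i\}$, and put $M=2\sum_i\alpha_iA_i$. Since $\sum_iA_i=B$ and $\Lambda(S)\ge0$, we obtain
$$\Lambda(S)=M-B-KY,\qquad M\le\langle w,x\rangle,\qquad Y\le\langle w,x\rangle/K.\tag{5.1}$$
It suffices to prove $\mathbb EM\le\mathbb EB+\eta\langle w,x\rangle$.

*The trial.* Independently for each site $i$, add a Poisson number, of mean $\rho x_i$, of new vertices. Each has weight $w_i$ and a single arc, directed to $i$. These *servers* form the set $T$. Mark each server independently with probability $p$, and let $X$ be the marked set.

Take $S$ to be the set of sites with an unmarked server. A sample from $x$ stochastically dominates this set, so it suffices to treat this $S$. The number of marked servers at $i$ has mean $2x_i$ and is independent of $S$.

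Give each server the $\pi^t$-value of its site. Draw independent uniform numbers $U_t\in(0,1/2)$, and put
$$W_\tau=\{v\mid\pi^t(v)>\tau U_t\text{ for some }t\}.$$
Then $W_\tau\cap T\subseteq X$. Safety will refer to the distribution conditional on $T$. With $\nu(e)=\mathbb E[\sum_t\Delta_e\pi^t\mid T]$, we have
$$\Pr[e\text{ enters }W_\tau\mid T]\le\frac{2\nu(e)}\tau,\qquad\sum_{e\in A}u(e)\nu(e)\le\frac{\langle w,x\rangle}K.\tag{5.2}$$
On the new arcs, $\nu$ is zero.

Put $\theta_{it}=1$ in case (a), and $\theta_{it}=\alpha_i\langle a_i^t,\mu^t\rangle/x_i$ in case (b). In case (b), $\sum_t\theta_{it}\le1/2$. Pattern $t$ is *active at $i$* if $U_t<\theta_{it}/2$. This has probability $\theta_{it}$.

A *strand* consists of a marked server at a site $i$, a pattern $t$, and a path $P$ from $i$ to some $v$ in the routing of $b^t$, with $\alpha_i\omega_P\mu^t(v)>0$. We regard it as a path starting at the server. Its *level* and *mass* are
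$$\tau=\mu^t(v)/\theta_{it}\qquad\text{and}\qquad\alpha_i\omega_P\tau/x_i.$$
It is active if $t$ is active at $i$. Given $S$, the expected total mass of the active strands is $M$. The strands of one server and one pattern have total mass at most $w_i$.

A strand *dips* if $\pi^t<\mu^t(v)/2$ somewhere on $P$. It is *crowded* if at least $L$ patterns other than $t$ are active at $i$. An active strand with neither property is *retained*. A retained strand lies in $W_\tau$, because $\tau U_t<\mu^t(v)/2$.

Let $\mathcal P$ consist of the longest safe initial part of each retained strand. Conditional on $T$, this is a trial to which Lemma 5.1 applies. Paths of $\mathcal P$ from different unpaired servers are disjoint, since otherwise one of the two servers would be paired.

We bound the expected active mass in five parts.

1. *Dipping strands.* Along a dipping path, $\sum_e\Delta_e\pi^t\ge\mu^t(v)/2$. By the third condition of (2.2), the sum of $\omega_P\mu^t(v)$ over these paths is at most $2Y$. Their expected active mass is at most $4\,\mathbb EY\le4\langle w,x\rangle/K$.

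2. *Crowded strands.* These occur only in case (b). By Markov's inequality, a strand is crowded with probability at most $1/(2L)$, independently of being active. The contribution is at most $\langle w,x\rangle/(2L)$.

3. *Retained strands of paired servers.* A server at $i$ has retained mass at most $Lw_i$. By Lemma 5.1, the contribution is at most $960L\delta^2p^2\,\mathbb E\,w(T)=1920L\delta^2p\,\langle w,x\rangle$.

4. *Unsafe retained strands of unpaired servers.* Take the longest safe initial part together with the next arc. By (5.2), $\tau<2p^{-2}\sum_e\nu(e)$, summed over these arcs. Each such arc starts on a path of $\mathcal P$ from the server, so it is counted for at most one unpaired server. By the last condition of (2.2), the values $\omega_P/x_i$ of that server's retained strands through $e$ sum to at most $Lu(e)$. The contribution is at most $2Lp^{-2}\langle w,x\rangle/K$.

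5. *Safe retained strands of unpaired servers.* Fix the pattern $t$ and the end vertex $v$. By the second condition of (2.2), one server at $i$ contributes at most $b^t(v)\mu^t(v)/\theta_{it}$. In case (a), at most one unpaired server contributes, and $\theta_{it}=1$.

   In case (b), fix all random choices except $U_t$. This determines which servers have a safe strand for $(t,v)$ that neither dips nor is crowded. Among them, choose $s^*$ with the largest $\theta_{it}$. Whenever another of them is active, so is $s^*$, and both are paired at $v$. Hence only $s^*$ contributes, and it is active with probability $\theta_{it}$.

   In both cases the expected contribution for $(t,v)$ is at most $\mathbb E[b^t(v)\mu^t(v)]$. The total is at most $\mathbb EB$.

Each of the first four bounds is at most $2^{-11}\langle w,x\rangle$. Therefore $\mathbb EM\le\mathbb EB+\eta\langle w,x\rangle$. □

## 6 Approximation Algorithms for the Source Location Problems

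### 6.1 Rounding with Increased Capacities

Write $zx$ for the coordinatewise product. We first describe what remains of a pattern after a sample is opened.

**Lemma 6.1** *Let $z\in Z(S)$ and $z'\in[0,1]^I$ satisfy $z_i\le z'_i+1/8$ for all $i$. For one of the patterns $b$, let $\hat b$ equal $b$ at the vertices with $\sum_iz'_ia_i(v)>b(v)/8$, and zero elsewhere. Then $S$ serves $(2Ku,b-\hat b)$, and $(8u,\hat b)$ is $(8z'x)$-routable.*

**Proof.** At the other vertices, $\sum_iz_ia_i(v)\le b(v)/4$. Hence $b-\hat b\le2(b-2\sum_iz_ia_i)^+$, which gives the first claim.

For the second, multiply the paths from $i$ by $z'_i$, and keep those ending in the support of $\hat b$. They deliver a pattern $g\ge\hat b/8$, to which site $i$ contributes at most $z'_ix_i\hat b\le8z'_ix_ig$. Thus $(u,g)$ is $(8z'x)$-routable, and Lemma 2.1 (ii) applies. □

**Algorithm** ROUND

**Input:** A $\delta$-sparse network, a vector $x$, and patterns $b^t$ such that every $(u,b^t)$ is $x$-routable.

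**Output:** A set $S^*\subseteq I$.

**Step 0.** $S^*:=\emptyset$.

**Step 1.** While some pattern is nonzero, do the following.

(I) Compute $x$-routings. Draw a sample $S$ from $x$ and add it to $S^*$.

(II) Find $z\in Z(S)$ minimizing $\langle c,zx\rangle$. Round its entries down to multiples of $1/8$ to obtain $z'$.

(III) For each $t$, form $\hat b^t$ as in Lemma 6.1. Apply Lemma 4.1 to $(8u,\hat b^t)$ and $8z'x$ with $\varepsilon=1/32$. Replace $b^t$ by twice the resulting pattern.

(IV) $u:=u/2$ and $x:=256z'x$.

**Step 2.** Return $S^*$. □

Put $K_1=4K+32$.

**Lemma 6.2** *Suppose that there is one pattern, or that all sites have unit cost. Then* ROUND *runs in expected polynomial time. Its output serves every input pattern with capacities $K_1u$, and has expected cost at most $2\rho\langle c,x\rangle$.*

**Proof.** In (III), Lemma 4.1 gives $b'$ such that $(u/4,b')$ is $(256z'x)$-routable. So the input condition holds again after (IV).

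By Lemma 6.1 and (4.2), every $W$ disjoint from $S$ satisfies
$$b^t(W)\le(2K+16)\,u^-(W)+2b'(W).$$
The capacities halve in each iteration. Summing these inequalities proves that the output serves each input pattern with capacities $K_1u$.

By Lemma 5.2, an iteration multiplies $\langle c,x\rangle$ by at most $256\eta=1/2$ in conditional expectation. The samples therefore have expected total cost at most $2\rho\langle c,x\rangle$.

While the algorithm continues, $\langle c,x\rangle\ge\min_ic_i$ by Lemma 2.1 (iii). Thus more than $j$ iterations occur with probability at most $2^{-j}\langle c,x\rangle/\min_ic_i$, for the input vector $x$.

It remains to bound the encoding lengths. Each entry of $x$ and $u$ gains $O(1)$ bits per iteration. The matrix of the linear program in (III) depends only on the graph and on $z'x$, while $u$ and $\hat b^t$ occur on the right-hand side. With basic solutions, all encoding lengths in iteration $j$ are therefore polynomial in $j$ and the input size. □

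### 6.2 Serving Several Requirements Exactly

Applying ROUND separately to $r$ requirements would lose a factor $r$. Sharing the first samples reduces this loss to a logarithm.

**Theorem 6.3** *Given $r$ requirements on $\delta$-sparse directed networks with common sites and arbitrary costs, one can find in expected polynomial time a set serving all of them, with expected cost $O(\delta^6\log(2r))\cdot OPT$.*

**Proof.** Put $K_2=2K+8K_1$. First suppose that all requirements are $x$-routable. We find a set that serves them with capacities multiplied by $K_2$.

Fix one requirement and ignore sites with $x_i=0$. Consider all rules that choose a point $z(S)\in Z(S)$ for each $S$. Their expectations over a sample form a compact convex set. This set contains a point with all coordinates at most $\eta$. Otherwise a hyperplane with nonnegative normal would separate it strictly from $\{z\mid z_i\le\eta\text{ for all }i\}$, contradicting Lemma 5.2 (a). Fix a rule attaining such a point. It is needed only in the analysis.

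Let $S_0$ be the union of $\ell=\lceil40\ln(2r)\rceil$ independent samples from $x$, and let $\bar z$ be the average of the rule over these samples. By monotonicity and convexity, $\bar z\in Z(S_0)$. Hoeffding's inequality gives
$$\mathbb E\,(\bar z_i-\tfrac18)^+\le\Pr[\bar z_i>\tfrac18]\le\mathrm e^{-2\ell(1/8-\eta)^2}\le\frac1{2r}.$$

The algorithm uses the same $S_0$ for all requirements. For each, it minimizes $\sum_ic_ix_i(z_i-\frac18)^+$ over $Z(S_0)$ by linear programming. The expected minimum is at most $\langle c,x\rangle/(2r)$. It then applies Lemma 6.1 with $z'_i=(z_i-\frac18)^+$, and runs ROUND on $(8u,\hat b)$ and $8z'x$.

The union of $S_0$ and the $r$ outputs serves each requirement with capacities $(2K+8K_1)u=K_2u$. Its expected cost is at most
$$\ell\rho\langle c,x\rangle+r\cdot16\rho\,\frac{\langle c,x\rangle}{2r}=(\ell+8)\rho\,\langle c,x\rangle.$$

For the general case, apply Theorem 4.2 with $\varepsilon=1/K_2$. Run the procedure above on the requirements $(\varepsilon u_\varphi,b_\varphi)$ and the vector $2K_2x$. The result serves every $(u_\varphi,b_\varphi)$, and hence every original requirement. Its expected cost is at most $2K_2(\ell+8)\rho\cdot OPT$. Finally, $K_2=O(\delta^4)$ and $\rho=O(\delta^2)$. □

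The dependence on $r$ has the order of the set cover threshold [10, 12]. An element of a set cover instance is a requirement on a star, with unit demand at the center and a unit arc from each set containing the element.

### 6.3 Applying the Algorithms to Source Location

We now obtain the main result.

**Theorem 6.4** *For Problem (1.1) in a $\delta$-sparse undirected network with $q$ terminals and arbitrary costs, capacities and demands, one can find in expected polynomial time a feasible solution of expected cost*
$$O\big(\delta^6\log\log(q+3)\big)\cdot OPT.$$
*In particular, the ratio is $O(\log\log n)$ on planar networks and on every class excluding a fixed minor.*

**Proof.** Apply Theorem 6.3 to the requirements of Theorem 3.2, and delete the new sites from the output. □

**Theorem 6.5** *For Problem (1.1) in a $\delta$-sparse directed network with $q$ terminals and arbitrary costs, capacities and demands, one can find in expected polynomial time a feasible solution of expected cost $O(\delta^6\log(q+1))\cdot OPT$.*

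**Proof.** An in-demand is a requirement whose pattern is supported on one vertex. An out-demand is such a requirement in the reversed network. Apply Theorem 6.3 with $r\le2q$. □

For unit costs, a small relaxation of the demands removes the dependence on $q$.

**Theorem 6.6** *Consider Problem (1.1) in a $\delta$-sparse directed network in which all sites have unit cost, and let $0<\varepsilon<1$. One can find in expected polynomial time a set $S\subseteq I$ with*
$$\lambda(S,v)\ge(1-\varepsilon)d^-(v),\qquad\lambda(v,S)\ge(1-\varepsilon)d^+(v)\qquad(v\in V)$$
*and $\mathbb E|S|=O(\delta^6/\varepsilon)\cdot OPT$, where $OPT$ refers to the full demands.*

**Proof.** The in-demands are patterns in one network. By linear programming, minimize $\sum_ix_i$ subject to all of them being $x$-routable. The minimum is at most $OPT$.

Apply Lemma 4.1 to each pattern with $\varepsilon'=\varepsilon/(K_1+1)$. Run ROUND once on all resulting patterns, with capacities $\varepsilon'u$ and vector $x/\varepsilon'$. The output $S$ has expected size at most $2\rho\,OPT/\varepsilon'$. By (4.2), each original pattern satisfies
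$$(1-\varepsilon')b(W)\le(1+K_1\varepsilon')\,u^-(W)\qquad(W\subseteq V\setminus S).$$
Moreover, $(1-\varepsilon')/(1+K_1\varepsilon')\ge1-\varepsilon$. Treat the out-demands in the reversed network and take the union. □

In general digraphs this relaxation does not help. With arcs from sets to their elements, meeting any positive fraction of every demand already requires a set cover.

Finally, consider the extended problem of [21]. It buys a supply $y(v)\ge0$ at each vertex, at a nonnegative monotone concave cost $c_v(y(v))$. Flows are measured from and to a new vertex joined to each $v$ with capacity $y(v)$.

**Corollary 6.7** *If the functions $c_v$ can be evaluated in polynomial time, the bounds of Theorems 6.4 and 6.5 also hold for the extended problem with edge- or arc-connectivity requirements on $\delta$-sparse networks.*

**Proof.** We may assume that $c_v(0)=0$, that capacities and demands are integers, and that supplies are at most the largest demand $d_{\max}$. The feasible supplies form a polytope defined by cut inequalities with a $0/1$ matrix and integral right-hand sides. A concave function attains its minimum at a vertex, whose positive coordinates are at least $1/n!$.

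For each $v$ and each power of two $\beta\in[1/n!,\,2d_{\max}]$, attach a pendant site to $v$, with capacity $\beta$ in both directions and cost $c_v(\beta)$. Use only these sites. Sparsity and $q$ are unchanged. Rounding optimal supplies up to powers of two at most doubles their cost. Conversely, a feasible set of sites gives feasible supplies of no greater cost, since each $c_v$ is subadditive. □

## 7 Conclusion

The logarithmic hardness of undirected source location does not persist when a fixed minor is excluded. A randomized doubly logarithmic ratio is then attainable for arbitrary costs, capacities and demands, with every demand met in full. For directed minor-free networks we obtained the ratio $O(\log q)$, and a constant ratio for unit site costs when demands are relaxed by a fixed fraction.

We do not know whether the ratios of Theorems 6.4 and 6.5 are tight. A constant ratio may be possible in both cases, and the constants in our proofs are far too large for practical use. It also remains open whether Theorem 6.6 holds for arbitrary costs. The vertex-connectivity versions in [21] are not covered, because splitting vertices can create dense minors.
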